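\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Pk}{P^{\leftrightarrow}}
\newcommand{\Qk}{Q^{\leftrightarrow}}
\begin{document}

\title{\textbf{Keyless states and the secret-key-agreement capacity of
approximately teleportation-simulable channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kaur and Wilde bounded the secret-key-agreement capacity of a channel that is
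$\varepsilon$-close to a teleportation simulation by the relative entropy of
entanglement of the resource state, plus an error term. Entangled states with no
distillable key are now known to exist, and for them that bound does not vanish
with $\varepsilon$. For finite-dimensional channels, we prove a bound of the same
form whose first term is twice the relative entropy distance to the states with
no distillable key. This term is zero exactly when the resource state has no
distillable key. In that case the capacity is at most
$2\varepsilon\log_2(ed)$, where $d$ is the smaller of the input and output
dimensions, and this is optimal up to a constant factor. The same estimate holds
near any channel of zero capacity, so that the secret-key-agreement capacity is
continuous at all of its zeros. We then show that the distillable key of the
resource state cannot itself serve as the first term of the Kaur--Wilde bound,
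even up to constant factors. The counterexample also shows that distillable key
is lockable, and that it is not asymptotically continuous with respect to the
smaller local dimension.
\end{abstract}

\section{Introduction}

The secret-key-agreement capacity $\Pk(\mathcal N)$ of a quantum channel
$\mathcal N_{A\to B}$ is the best rate at which the channel produces secret key
when local operations and classical communication (LOCC) are free. A standard way
to bound it is to simulate the channel by LOCC and a shared resource state
$\omega$ \cite{BDSW96,PLOB17,WTB17}. Kaur and Wilde \cite{KW18} made this method
robust. They proved that a simulation with error $\varepsilon$ in normalized
diamond distance gives
\begin{equation}
\Pk(\mathcal N)\le E_R(\omega)+2\varepsilon\log|B|+g(\varepsilon),
\label{eq:KW}
\end{equation}
where $E_R$ is the relative entropy of entanglement and
$g(\varepsilon)\equiv(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon$.

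Several recent results bear on \eqref{eq:KW}. Singh and Wilde \cite{SW26} reduced
$\Pk$ to the distillable key $K_D$ of output states, and the LOCC-assisted quantum
capacity $\Qk$ to their distillable entanglement $E_D$. Together with
\cite{Win16}, this lowers the error term in \eqref{eq:KW} to
$\varepsilon\log d+g(\varepsilon)$, where $d\equiv\min\{|A|,|B|\}$. Together with
the continuity theorem of Schmitt and Sutter \cite{SS26}, it gives
\begin{equation}
\Qk(\mathcal N)\le E_D(\omega)+4\sqrt\varepsilon\log d+4h_2(\sqrt\varepsilon)
\qquad(\varepsilon<1/16),
\label{eq:SS}
\end{equation}
where $h_2$ is the binary entropy. For quantum communication, then, the first term
can be taken to be the operational value of the resource.

Less is known for secret key. There are entangled states with $K_D(\omega)=0$
\cite{OAI26,DBH26}. For these, \eqref{eq:KW} stays away from zero as
$\varepsilon\to0$, and so does any bound whose first term is a faithful
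entanglement measure. Das, B\"auml, and Horodecki \cite{DBH26} proved that $\Qk$ is
continuous at each of its zeros, and that $\Pk$ is continuous at the zeros
certified by their criterion. Continuity of $\Pk$ is also known wherever $\Qk>0$
\cite{SW26}. Both papers leave the general case open.

We ask how far the first term in \eqref{eq:KW} can be lowered toward
$K_D(\omega)$, and we obtain the following results.

\begin{enumerate}
\item Call a state \emph{keyless} if its distillable key is zero. A keyless state
has fidelity at most $1/\sqrt K$ with any private state having $K$ key values
(Proposition~\ref{prop:test}).

\item Let $E_K$ be the relative entropy distance to the keyless states. Under the
hypothesis of \eqref{eq:KW}, Theorem~\ref{thm:main} gives
\begin{equation}
\Pk(\mathcal N)\le 2E_K(\omega)+2\varepsilon\log d+2g(\varepsilon),
\label{eq:new}
\end{equation}
and it gives $\Pk(\mathcal N)\le2\varepsilon\log(ed)$ if $\omega$ is keyless. The
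first term in \eqref{eq:new} vanishes if and only if $K_D(\omega)=0$. Because of
the factor of two, \eqref{eq:new} is an improvement when
$2E_K(\omega)<E_R(\omega)$ and $\varepsilon$ is small enough, and not for every
resource state.

\item The capacity $\Pk$ is continuous at every channel where it vanishes, with no
certificate required (Corollary~\ref{cor:cont}).

\item One cannot go all the way to $K_D(\omega)$. With this first term,
\eqref{eq:KW} fails by an unbounded factor, and so does the secret-key analogue of
\eqref{eq:SS} (Theorem~\ref{thm:nogo}). The reason is that a few ebits can unlock
many bits of key (Theorem~\ref{thm:lock}). It also follows that discarding one
qubit can lower $K_D$ by an arbitrary amount. This answers, for secret key, the
lockability question from \cite{HHHO05,KW05}.
\end{enumerate}

The examples in the last item have growing dimension. We do not decide whether
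$\Pk$ is continuous, in fixed dimensions, at channels with $\Qk=0<\Pk$.

After reviewing the background, we take up these points in turn.
Appendix~\ref{app} contains two supplementary lemmas. All systems are finite
dimensional, and $\log$ denotes the binary logarithm.

\section{Secret key agreement and approximate simulation}

\begin{definition}[\cite{KW18}]
A channel $\mathcal N_{A\to B}$ is $(\varepsilon,\omega)$-approximately
teleportation-simulable, for $\varepsilon\in[0,1]$ and a bipartite state $\omega$,
if $\frac12\Vert\mathcal N-\mathcal M\Vert_\diamond\le\varepsilon$ for a channel
$\mathcal M(\cdot)=\mathcal L(\cdot\otimes\omega)$, where $\mathcal L$ is an LOCC
channel between the sender Alice and the receiver Bob.
\end{definition}

The distillable key $K_D(\rho)$ is the best asymptotic key rate from copies of
$\rho$, against an eavesdropper who holds a purifying system $E$ and all public
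messages. It equals the best rate of distilling private states by LOCC
\cite{HHHO09}. A private state $\gamma$ with $K$ key values is supported on a
projector
\begin{equation}
\Pi=\frac1K\sum_{x,y=1}^K|xx\rangle\langle yy|\otimes U_xU_y^\dag,
\label{eq:Pi}
\end{equation}
where the $U_x$ are unitaries on the shield systems. This projector is the privacy
test of \cite{WTB17}. The squared fidelity satisfies
$F(\tau,\gamma)\le\Tr\{\Pi\tau\}$ for every state $\tau$.

We use the following known results.

\begin{enumerate}
\item[(F1)] \cite{DW05} If an LOCC protocol on $\rho$ produces classical variables
$X$ for Alice and $Y$ for Bob, with public transcript $T$, then
$K_D(\rho)\ge H(X|ET)-H(X|YT)$.

\item[(F2)] \cite[Theorem~6.2]{SW26} For every channel,
$\Pk(\mathcal N)=\sup_\psi K_D(\mathcal N_{A\to B}(\psi_{A'A}))$, where $\psi$ is
pure and $A'\simeq A$.

\item[(F3)] \cite[Lemmas~2 and 7]{Win16} Suppose that
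$\frac12\Vert\rho-\rho'\Vert_1\le\varepsilon\le1$. The conditional entropies
$H(C|C')$ of the two states differ by at most
$2\varepsilon\log|C|+g(\varepsilon)$. Moreover, let $\mathcal F$ be a compact
convex set of states containing one of full rank, and suppose that
$D_{\mathcal F}(\cdot)\equiv\min_{\sigma\in\mathcal F}D(\cdot\Vert\sigma)$ takes
values in $[0,\kappa]$. Then
$|D_{\mathcal F}(\rho)-D_{\mathcal F}(\rho')|\le\varepsilon\kappa+g(\varepsilon)$.

\item[(F4)] \cite[Theorem~1.1]{Tro12} Let $Z_j\ge0$ be independent random
$R\times R$ matrices with $\Vert Z_j\Vert_\infty\le\lambda$ and
$\sum_j\mathbb EZ_j=I$. Then
$\Pr\{\Vert\sum_jZ_j\Vert_\infty\ge2\}\le R(e/4)^{1/\lambda}$.
\end{enumerate}

\section{Keyless states and the privacy test}

\begin{definition}[Relative entropy distance to keyless states]
A bipartite state $\sigma$ is keyless if $K_D(\sigma)=0$. We set
\begin{equation}
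E_K(\rho)\equiv\inf\{D(\rho\Vert\sigma):K_D(\sigma)=0\}.
\end{equation}
\end{definition}

Any state obtained by LOCC from finitely many copies of a keyless state $\sigma$
is keyless. This applies in particular to mixtures of $\sigma$ with separable
states. We never need mixtures or tensor products of two different entangled
keyless states.

A state with no distillable entanglement has fidelity at most $1/K$ with a
maximally entangled state of Schmidt rank $K$ \cite{HH99}. Our goal in this section
is a counterpart for secret key. We start from repetition-code advantage
distillation \cite{Mau93}. The next lemma is a form of the security criterion of
\cite{BA07,TLR20} that needs no symmetry assumption.

\begin{lemma}
\label{lem:AD}
Let $\tau$ be a keyless state of two key systems and their shields. Set
$p_{xy}\equiv\Tr\langle xy|\tau|xy\rangle$, where the matrix element is taken on
the key systems. Then for all $x$ and $y$,
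\begin{equation}
\Vert\langle xx|\tau|yy\rangle\Vert_1\le(p_{xx}\,p_{yy}\,p_{xy}\,p_{yx})^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
Equality holds for $x=y$, so let $x\ne y$. Write $c$ for the left side,
$a=\sqrt{p_{xx}p_{yy}}$, and $b=\sqrt{p_{xy}p_{yx}}$. Positivity of $\tau$ gives
$c\le a$. Suppose that $c^2>ab$. Then $a>b\ge0$.

Alice and Bob take $2n$ copies of $\tau$. Each of them tests whether their key
systems lie in the span of $|\mathbf 0\rangle\equiv|x^ny^n\rangle$ and
$|\mathbf 1\rangle\equiv|y^nx^n\rangle$, and announces the result. Both succeed with
probability $Z=2a^{2n}+2b^{2n}\in(0,4a^{2n}]$. The resulting state $\tau'$ satisfies
$\Vert\langle\mathbf{00}|\tau'|\mathbf{11}\rangle\Vert_1=c^{2n}/Z$. They measure it
in the basis $|\mathbf0\rangle,|\mathbf1\rangle$ to get bits $X$ and $Y$, which
differ with probability at most $(b/a)^{2n}$. By Fano's inequality,
\begin{equation}
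H(X|Y)=O\big(n(b/a)^{2n}\big).
\end{equation}
Let $\mathcal D$ dephase Alice's key qubit, and let $E$ purify $\tau'$. Then
\begin{equation}
H(X|E)=D(\tau'\Vert\mathcal D(\tau'))
\ge\frac12\Vert\tau'-\mathcal D(\tau')\Vert_1^2
\ge\frac12\left(\frac{2c^{2n}}Z\right)^2\ge\frac18\left(\frac ca\right)^{4n}.
\end{equation}
The equality holds because $H(XE)=H(\mathcal D(\tau'))$ and $H(E)=H(\tau')$. The
first inequality is Pinsker's. The second comes from compressing to the span of
$|\mathbf{00}\rangle$ and $|\mathbf{11}\rangle$.

Since $(c/a)^2>b/a$, we have $H(X|E)>H(X|Y)$ for large $n$. As $Z>0$, (F1) gives
$K_D(\tau)>0$, which is a contradiction.
\end{proof}

\begin{proposition}[Privacy test]
\label{prop:test}
If $\tau$ is keyless and $\Pi$ has the form \eqref{eq:Pi}, then
$\Tr\{\Pi\tau\}\le1/\sqrt K$.
\end{proposition}

\begin{proof}
We have
\begin{equation}
\Tr\{\Pi\tau\}\le\frac1K\sum_{x,y}\Vert\langle xx|\tau|yy\rangle\Vert_1
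\le\frac1K\sum_{x,y}(p_{xx}p_{yy}p_{xy}p_{yx})^{1/4}
\le\frac{(K\cdot K\cdot1\cdot1)^{1/4}}{K}.
\end{equation}
The first inequality uses that $U_xU_y^\dag$ is unitary, and the second is
Lemma~\ref{lem:AD}. The third is H\"older's inequality with four factors, together
with $\sum_{x,y}p_{xx}\le K$ and $\sum_{x,y}p_{xy}=1$.
\end{proof}

The argument by which \cite{HHHO09} proves $K_D\le E_R$ now applies to keyless
comparison states.

\begin{proposition}[Bound on distillable key]
\label{prop:state}
Every bipartite state satisfies $K_D(\rho)\le2E_K(\rho)$. In particular,
$E_K(\rho)=0$ if and only if $K_D(\rho)=0$.
\end{proposition}

\begin{proof}
Let $\sigma$ be keyless. Suppose that LOCC channels $\Lambda_n$ turn
$\rho^{\otimes n}$ into states that pass a privacy test with $K_n$ key values with
probability $p_n\to1$. The state $\Lambda_n(\sigma^{\otimes n})$ is keyless, so it
passes the same test with probability at most $K_n^{-1/2}$. Data processing gives
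$nD(\rho\Vert\sigma)\ge\frac{p_n}2\log K_n-1$. Divide by $n$, let $n\to\infty$, and
optimize over $\sigma$.
\end{proof}

\section{Capacity bounds for approximately teleportation-simulable channels}

We can now state the main theorem. The first entry in the minimum below already
follows from \cite{SW26,Win16}. We include it so that the bound is never weaker
than \eqref{eq:KW}.

\begin{theorem}
\label{thm:main}
Let $\mathcal N_{A\to B}$ be a channel, let $d=\min\{|A|,|B|\}$, and set
$\delta\equiv\varepsilon\log d+g(\varepsilon)$ for $\varepsilon\in[0,1]$.
\begin{enumerate}
\item[(a)] If $\mathcal N$ is $(\varepsilon,\omega)$-approximately
teleportation-simulable, then
\begin{equation}
\Pk(\mathcal N)\le\min\{E_R(\omega)+\delta,\ 2E_K(\omega)+2\delta\}.
\end{equation}
\item[(b)] If $\frac12\Vert\mathcal N-\mathcal M\Vert_\diamond\le\varepsilon$ for a
channel $\mathcal M$ with $\Pk(\mathcal M)=0$, then
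\begin{equation}
\Pk(\mathcal N)\le2\varepsilon\log(ed).
\label{eq:zero}
\end{equation}
In particular, this holds in the setting of (a) whenever $\omega$ is keyless.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a pure state $\psi_{A'A}$ with $A'\simeq A$, and set $\rho=\mathcal N(\psi)$ and
$\rho'=\mathcal M(\psi)$. Then $\frac12\Vert\rho-\rho'\Vert_1\le\varepsilon$. By (F2),
it suffices to bound $K_D(\rho)$.

Every state $\Omega_{A'B}$ satisfies
\begin{equation}
\Omega\le d\,\nu\quad\text{for some separable state }\nu.
\label{eq:dom}
\end{equation}
For a pure state, take $\nu$ to be its dephasing in the Schmidt basis. The general
case follows by mixing. In particular, $E_R\le\log d$ on $A'B$.

(a) Let $\sigma$ be a keyless state on the systems of $\omega$, and set
$\sigma'=\mathcal L(\psi\otimes\sigma)$. Let $\mathcal F$ be the convex hull of
$\sigma'$ and the separable states. Every member of $\mathcal F$ is keyless, and
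$0\le D_{\mathcal F}\le\log d$. Therefore
\begin{equation}
\tfrac12K_D(\rho)\le D_{\mathcal F}(\rho)\le D_{\mathcal F}(\rho')+\delta
\le D(\rho'\Vert\sigma')+\delta\le D(\omega\Vert\sigma)+\delta.
\end{equation}
The first inequality is Proposition~\ref{prop:state}, the second is (F3), and the
last is data processing. Optimizing over $\sigma$ gives the second entry in the
minimum. The first entry follows from
$K_D(\rho)\le E_R(\rho)\le E_R(\rho')+\delta\le E_R(\omega)+\delta$.

(b) Here $\rho'$ is keyless. The cases $d=1$ and $\varepsilon=0$ are trivial. If
$d\ge2$ and $\varepsilon>1-1/d$, then $K_D(\rho)\le\log d\le2\varepsilon\log d$. In the
remaining case, the positive part of $\rho-\rho'$ gives a state $\Omega$ with
$\rho\le\rho'+\varepsilon\Omega$. Choose $\nu$ as in \eqref{eq:dom}. The state
$(1-\varepsilon)\rho'+\varepsilon\nu$ is keyless, so Proposition~\ref{prop:state} and
Lemma~\ref{lem:mix} give
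\begin{equation}
K_D(\rho)\le2D(\rho\Vert(1-\varepsilon)\rho'+\varepsilon\nu)\le2\varepsilon\log(ed).
\end{equation}
Finally, (F2) gives $\Pk(\mathcal M)\le K_D(\omega)$ when
$\mathcal M=\mathcal L(\cdot\otimes\omega)$, which proves the last assertion.
\end{proof}

\begin{remark}
The $d$-dimensional erasure channel with transmission probability $\varepsilon$ is
$\varepsilon$-close to a constant channel, and it generates $\varepsilon\log d$ ebits
per use. Thus \eqref{eq:zero} is optimal to within a factor of five for all
$\varepsilon$ and all $d\ge2$.
\end{remark}

\begin{corollary}[Continuity at zero capacity]
\label{cor:cont}
Fix $|A|$ and $|B|$. Then $\Pk$ is continuous at every channel at which it
vanishes. Moreover, if $\mathcal N_i$ is $(\varepsilon_i,\omega_i)$-approximately
teleportation-simulable with $\varepsilon_i\to0$ and $K_D(\omega_i)\to0$, then
$\Pk(\mathcal N_i)\to0$.
\end{corollary}

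\begin{proof}
The first claim is immediate from \eqref{eq:zero}.

For the second, note that $K_D(\rho)$ is the supremum of
$\frac1n[H(X|ET)-H(X|YT)]$ over $n$ and protocols on $\rho^{\otimes n}$. One
direction is (F1), and the other follows by applying (F3) to good key protocols.
Each of these expressions is continuous in $\rho$. By (F2), $\Pk$ is therefore lower
semicontinuous.

The simulating channels satisfy $\Pk(\mathcal M_i)\le K_D(\omega_i)\to0$, so each of
their limit points has zero capacity. The sequence $\mathcal N_i$ has the same limit
points. Compactness and the first claim finish the proof.
\end{proof}

\section{Locking of distillable key}

Corollary~\ref{cor:cont} and \eqref{eq:SS} suggest that $K_D(\omega)$ itself might
serve as the first term. The following states show that it cannot. We write $\Phi$
for one ebit, $\Gamma$ for the partial transpose of Bob's systems, and PPT for
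positive partial transpose.

\begin{theorem}
\label{thm:lock}
For every $\eta\in(0,1/4]$, there are a PPT state $\omega_{LS}$ with $|L|\ge|S|$ and
an integer $k$ such that
\begin{equation}
1\le k\le\eta\log|S|,\qquad K_D(\omega)\le\eta\log|S|,\qquad
K_D(\omega\otimes\Phi^{\otimes k})\ge\tfrac1{30}\log|S|.
\end{equation}
\end{theorem}

Alice will hold $L=L_0L_1L_2$ and Bob will hold $S=S_0S_1S_2$. The pair $L_0S_0$
carries correlations that Alice can read once she knows a short label, in the
spirit of \cite{DHLST04}. The pair $L_1S_1$ is a shield that makes these
correlations private. The pair $L_2S_2$ hides the label.

\subsection{A bound from the partial transpose}

Comparing a PPT state with its partial transpose is a method from
\cite{BCHW15,CFH21}, where it bounds repeater and device-independent key rates. For
the ordinary key rate it gives the following.

\begin{lemma}
\label{lem:PT}
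If $\omega_{LS}$ is PPT, then $K_D(\omega)\le I(L;S)_{\omega^\Gamma}$.
\end{lemma}

\begin{proof}
Take a protocol on $\omega^{\otimes n}$ with outputs $X,Y$ and transcript $T$. Replace
all of Bob's Kraus operators by their complex conjugates. The new protocol, run on
the state $(\omega^\Gamma)^{\otimes n}$, produces the same distribution of $XYT$.

A local instrument with announced outcome $T'$ cannot increase the average mutual
information, because $I(L';S|T')\le I(L'T';S)\le I(L;S)$. Hence
$I(X;Y|T)\le nI(L;S)_{\omega^\Gamma}$. By (F3), a key with $K$ values and vanishing
error has $I(X;Y|T)\ge(1-o(1))\log K-o(1)$.
\end{proof}

\subsection{A separable state with locked correlations}

We use lattice simplices, a standard source of sets with few sums and many
differences \cite{HRY99}. For a prime $q$, let $N=\lfloor\eta q\rfloor$. Let
$\mathcal A_N$ be the set of vectors of non-negative integers, indexed by
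$\mathbb Z_q$, whose entries sum to $N$. Then
\begin{equation}
\mu\equiv\frac{|\mathcal A_{N+1}|}{|\mathcal A_N|}=\frac{N+q}{N+1}\le1+\frac1\eta.
\end{equation}
Fix $q$ so large that
\begin{equation}
1\le N\le q-2\qquad\text{and}\qquad5\log(4\mu)<\eta\log q.
\label{eq:q}
\end{equation}
All asymptotic statements below refer to $n\to\infty$ with $\eta$ and $q$ fixed.

Let $L_0$ have a basis labeled by $a\in\mathcal A_N^n$, and let $S_0$ have a basis
labeled by $y\in\mathbb Z_q^n$. Put
\begin{equation}
K\equiv|S_0|=q^n,\qquad R\equiv|\mathcal A_{N+1}|^n=\mu^n|L_0|.
\end{equation}
Write $e_y=(e_{y_1},\ldots,e_{y_n})$ for the tuple of standard unit vectors. For a
family of phases $\phi=(\phi_{i,v})$, with $1\le i\le n$ and $v\in\mathbb Z_q$, set
$\phi^a=\prod_{i,v}\phi_{i,v}^{a_{i,v}}$ and
\begin{equation}
|\alpha_\phi\rangle=\frac1{\sqrt{|L_0|}}\sum_a\phi^a|a\rangle,\qquad
|\beta_\phi\rangle=\frac1{\sqrt K}\sum_y\phi^{e_y}|y\rangle,\qquad
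\xi\equiv\mathbb E_\phi\,\alpha_\phi\otimes\beta_\phi.
\end{equation}
Here $\alpha_\phi$ and $\beta_\phi$ denote the projectors onto these vectors, and the
phases are independent and uniform. Both marginals of $\xi$ are maximally mixed.

Averaging over $\phi$ shows that the nonzero eigenvalues of $\xi^\Gamma$ are the
probabilities of the values of $a-e_y$, for independent uniform $a$ and $y$. Thus
\begin{equation}
I(L_0;S_0)_{\xi^\Gamma}=H(a,y)-H(a-e_y)=H(y\,|\,a-e_y)\le\eta\log K.
\label{eq:smallI}
\end{equation}
To see the inequality, note that $a_i-e_{y_i}$ has a negative entry with probability
at least $1-N/q$. The position of that entry is $y_i$.

Next we describe a symmetry of $\xi$. Define the charge
$\chi(a)=(\sum_v v\,a_{i,v})_{i\le n}\in\mathbb Z_q^n$. For $x\in\mathbb Z_q^n$ and
$\zeta=e^{2\pi i/q}$, let
\begin{equation}
U_x|a\rangle=\zeta^{x\cdot\chi(a)}|a\rangle,\qquad
V_x|y\rangle=\zeta^{x\cdot y}|y\rangle.
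\end{equation}
Then $U_x\otimes V_x=\sum_z\zeta^{x\cdot z}P_z$, where $P_z$ projects onto
$\chi(a)+y=z$. A cyclic shift of the entries of $a_i$ changes its charge by the sum
of those entries. Both $N$ and $N+1$ are invertible modulo $q$, so the charge is
equidistributed on $\mathcal A_N^n$ and on $\mathcal A_{N+1}^n$. In particular,
$|L_0|\ge K$ and the vectors $\{U_x|\alpha_\phi\rangle\}_x$ are orthonormal. The
vectors $\{V_x|\beta_\phi\rangle\}_x$ form an orthonormal basis.

Define the separable states
\begin{equation}
\Upsilon_\phi\equiv\frac1K\sum_xU_x\alpha_\phi U_x^\dag\otimes V_x\beta_\phi V_x^\dag
=\sum_zP_z(\alpha_\phi\otimes\beta_\phi)P_z.
\end{equation}
We now sample from them, following the method of \cite{AW02}.

\begin{lemma}
\label{lem:sample}
Let $J=\lceil|L_0|/(16K)\rceil$ and $M=\lceil48\mu^n\ln(4R)\rceil$. There are phase
families $\phi(w,j)$, for $1\le w\le M$ and $1\le j\le J$, with the following
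properties, where the subscript $wj$ stands for $\phi(w,j)$.
\begin{enumerate}
\item[(i)] The operators $\xi_w\equiv\frac1{2MJ}\sum_j\Upsilon_{wj}$ satisfy
$\xi_0\equiv\xi-\sum_{w=1}^M\xi_w\ge0$.
\item[(ii)] For each $w$, there is a measurement on the span of the vectors
$U_x|\alpha_{wj}\rangle$, with elements of the form $U_x\Lambda_{wj}U_x^\dag$. It
identifies $(j,x)$ from $U_x|\alpha_{wj}\rangle$ with error probability at most $1/8$,
on average over $w$, $j$, and $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s\in\mathcal A_{N+1}^n$, let
$|f_s\rangle=(|L_0|K)^{-1/2}\sum_{a+e_y=s}|a,y\rangle$. These vectors are nonzero and
orthogonal, and $|f_s\rangle$ lies in the range of $P_{\chi(s)}$. We have
\begin{equation}
|\alpha_\phi\rangle|\beta_\phi\rangle=\sum_s\phi^s|f_s\rangle,\qquad
\xi=\sum_s|f_s\rangle\langle f_s|=\mathbb E_\phi\Upsilon_\phi.
\end{equation}
So $\xi$ has rank $R$. The vector $\xi^{-1/2}P_z|\alpha_\phi\rangle|\beta_\phi\rangle$ is a
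sum of $R/K$ orthonormal vectors, by equidistribution of the charge. It follows that
$\Vert\xi^{-1/2}\Upsilon_\phi\,\xi^{-1/2}\Vert_\infty=R/K$ for every $\phi$.

Choose the $\phi(w,j)$ independently and uniformly. Apply (F4), on the support of
$\xi$, to the matrices $\frac1{MJ}\xi^{-1/2}\Upsilon_{wj}\xi^{-1/2}$. Since
$MJK/R\ge3\ln(4R)$ and $(e/4)^3<1/e$, property (i) fails with probability at most
$1/4$.

For (ii), set
\begin{equation}
\kappa_{wj}\equiv\sum_{j'\ne j}\sum_x|\langle\alpha_{wj}|U_x|\alpha_{wj'}\rangle|^2.
\end{equation}
Its expectation is $(J-1)K/|L_0|\le1/16$. By Markov's inequality, the average of
$\kappa_{wj}$ over $w$ and $j$ exceeds $1/8$ with probability at most $1/2$. Fix a
sample for which (i) holds and this average is at most $1/8$.

For each $w$, use the square-root measurement \cite{HJSWW96} of the vectors
$U_x|\alpha_{wj}\rangle$. It has the stated form because the sum of their projectors
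commutes with every $U_x$. If $G$ is their Gram matrix, the measurement identifies
$i=(j,x)$ with probability $((\sqrt G)_{ii})^2$. H\"older's inequality gives
$1=G_{ii}^3\le((\sqrt G)_{ii})^2(G^2)_{ii}$, and $(G^2)_{ii}=1+\kappa_{wj}$. The error
probability for $i$ is therefore at most $\kappa_{wj}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lock}}

\paragraph{The state.}
Let $\ell=\lceil\log K\rceil$ and $\ell'=\lceil\log(M+1)\rceil$. We apply
Lemma~\ref{lem:hide} twice. It gives orthogonal states $\theta_z$ on $L_1S_1$, for
$z\in\mathbb Z_q^n$, with $10\ell+5n$ qubits on each side. It also gives orthogonal
states $\theta'_w$ on $L_2S_2$, for $0\le w\le M$, with $k\equiv5(\ell'+n)$ qubits on
each side. These satisfy
\begin{equation}
\pm(\theta_z^\Gamma-\pi)\le\Delta,\quad\Tr\Delta\le2^{-n}/K,\qquad
\pm(\theta_w'^{\,\Gamma}-\pi')\le\Delta',\quad\Tr\Delta'\le2^{-n},
\end{equation}
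where $\pi,\pi'$ are maximally mixed and $\Delta,\Delta'$ are diagonal in the product
basis. Since $\ell'=n\log\mu+O(\log n)$, the choice \eqref{eq:q} ensures that, for
large $n$,
\begin{equation}
11\log K\le\log|S|\le12\log K,\qquad k\le\eta\log K.
\label{eq:sizes}
\end{equation}

Every $\xi_w$ commutes with every $P_z$, so that
\begin{equation}
\omega_0\equiv\sum_{w=0}^M\sum_zP_z\xi_w\otimes\theta_z\otimes\theta'_w
\end{equation}
is a state. We make it PPT by adding a little separable noise. First observe that
\begin{align}
\omega_0^\Gamma-\xi^\Gamma\otimes\pi\otimes\pi'
={}&\sum_{w=0}^M\sum_z(P_z\xi_w)^\Gamma\otimes(\theta_z^\Gamma-\pi)\otimes
\theta_w'^{\,\Gamma}\nonumber\\
&+\xi^\Gamma\otimes\pi\otimes(\theta_0'^{\,\Gamma}-\pi')
+\sum_{w=1}^M\xi_w^\Gamma\otimes\pi\otimes
(\theta_w'^{\,\Gamma}-\theta_0'^{\,\Gamma}).
\label{eq:expand}
\end{align}
To bound the right side, we use three facts.
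\begin{itemize}
\item We have $\xi^\Gamma\ge0$, and $\xi_w^\Gamma\ge0$ for $w\ge1$, by separability.
\item Every $Z_{L_0S_0}\ge0$ satisfies $\pm Z^\Gamma\le Z_{L_0}\otimes I_{S_0}$,
because the maps $O\mapsto\Tr\{O\}I\pm O^T$ are completely positive.
\item If $\pm O_1\le O_1'$ and $\pm O_2\le O_2'$, then
$\pm O_1\otimes O_2\le O_1'\otimes O_2'$.
\end{itemize}
They show that the right side of \eqref{eq:expand} is at least $-\Xi^\Gamma$, where
\begin{equation}
\Xi\equiv\xi_{L_0}\otimes I_{S_0}\otimes\Delta\otimes(\pi'+\Delta')
+\Big(\xi+2\sum_{w=1}^M\xi_w\Big)\otimes\pi\otimes\Delta'\ge0.
\end{equation}
Note that $\Tr\Xi\le4\cdot2^{-n}$. Define
\begin{equation}
\omega\equiv\frac{\omega_0+\Xi}{1+\Tr\Xi},\qquad\text{so that}\qquad
\omega^\Gamma\ge\frac{\xi^\Gamma\otimes\pi\otimes\pi'}{1+\Tr\Xi}\ge0.
\label{eq:omega}
\end{equation}

\paragraph{Key without ebits.}
By \eqref{eq:omega}, the state $\omega^\Gamma$ is within trace distance $O(2^{-n})$ of
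$\xi^\Gamma\otimes\pi\otimes\pi'$. Also, $\log|S|=O(n)$. Apply (F3) to both terms of
$I(L;S)=H(S)-H(S|L)$. With Lemma~\ref{lem:PT}, \eqref{eq:smallI}, and
\eqref{eq:sizes}, this gives, for large $n$,
\begin{equation}
K_D(\omega)\le I(L;S)_{\omega^\Gamma}\le\eta\log K+o(1)\le\eta\log|S|.
\end{equation}

\paragraph{Key with $k$ ebits.}
Bob teleports $S_2$ to Alice, who reads $w$ by projecting onto the supports of the
$\theta'_w$. If $w\ge1$, she applies the measurement of Lemma~\ref{lem:sample}(ii) to
$L_0$, obtains $(j,X)$, and announces $T=(w,j)$. Bob obtains $Y$ by measuring $S_0$ in
the basis $\{V_x|\beta_{wj}\rangle\}_x$. If $w=0$, or if an outcome lies outside the
indicated subspaces, Alice announces failure and they set $X=Y=0$.

Suppose first that the shared state is $\omega_0$. Failure then has probability
$\Tr\xi_0=1/2$. Otherwise $w$ is uniform on $\{1,\ldots,M\}$, and given $w$, the state of
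$L_0S_0$ is $\frac1J\sum_j\Upsilon_{wj}$. Whenever Alice identifies the term of this
mixture correctly, Bob finds $Y=X$. Hence $\Pr\{X\ne Y\}\le1/16$, and
\begin{equation}
H(X|YT)\le1+\tfrac1{16}\log K.
\end{equation}

To prove secrecy, let $O_x$ be a unitary on $L_1S_1$ that acts as $\zeta^{-x\cdot z}$ on
the support of each $\theta_z$. The unitary $W_x=U_x\otimes V_x\otimes O_x$ acts as the
identity on the support of $\omega_0$, so it fixes every purification of $\omega_0$.
Conjugation by $W_x$ maps Alice's measurement operator for $(w,j,0)$ to the one for
$(w,j,x)$. The eavesdropper's unnormalized state for the outcome $(w,j,x)$ is therefore
independent of $x$. It follows that
\begin{equation}
H(X|ET)=\tfrac12\log K.
\end{equation}

The states $\omega$ and $\omega_0$ have purifications at trace distance $O(2^{-n/2})$.
By (F3), both conditional entropies change by $o(1)$ when we pass to $\omega$. Now (F1)
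and \eqref{eq:sizes} give, for large $n$,
\begin{equation}
K_D(\omega\otimes\Phi^{\otimes k})\ge\tfrac7{16}\log K-2\ge\tfrac1{30}\log|S|.
\end{equation}
This proves Theorem~\ref{thm:lock}. \ \rule{0.5em}{0.5em}

\begin{corollary}[Lockability]
For every $C>0$, there is a bipartite state whose distillable key drops by more than
$C$ when Alice discards one qubit.
\end{corollary}

\begin{proof}
The proof above shows that $\omega$ has distillable key at least $\frac1{30}\log|S|$ when
$S_2$ is on Alice's side. Let her discard its $k$ qubits one at a time. What remains
can be obtained from $\omega$ locally, so its distillable key is at most $\eta\log|S|$.
Since $k\le\eta\log|S|$, some step loses at least $\frac1{30\eta}-1$ bits when
$\eta<1/30$. Now take $\eta$ small.
\end{proof}

\section{Channels for which the key of the resource is not a bound}

\begin{theorem}
\label{thm:nogo}
\begin{enumerate}
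\item[(a)] For every $C>0$, there is an $(\varepsilon,\omega)$-approximately
teleportation-simulable channel $\mathcal N_{A\to B}$ with
\begin{equation}
\Pk(\mathcal N)>C\big[K_D(\omega)+\varepsilon\log(|A||B|)+1\big].
\end{equation}
\item[(b)] For every $\eta\in(0,1/4]$, there is an $(\varepsilon,\omega)$-approximately
teleportation-simulable channel $\mathcal N_{A\to B}$ such that, with
$d=\min\{|A|,|B|\}$,
\begin{equation}
\varepsilon\le\eta,\qquad\log d\ge1/\eta,\qquad K_D(\omega)\le\eta\log d,\qquad
\Pk(\mathcal N)\ge\tfrac1{40}\log d.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\omega$ and $k$ from Theorem~\ref{thm:lock}. Give one share of $\omega$, of
dimension $m$, to the sender, and give the other, of dimension $m'$, to the receiver.
Let $\mathcal T$ be the channel that performs a Bell measurement on an $m$-dimensional
input and the sender's share, and outputs the result together with the receiver's
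share. Set $\varepsilon=k/\log m\le\eta$, and define
\begin{equation}
\mathcal M=\mathcal T\oplus0,\qquad
\mathcal N=(1-\varepsilon)\mathcal T\oplus\varepsilon\operatorname{id}_m.
\end{equation}
Here $|A|=m$ and $|B|=m^2m'+m$. The channel $\mathcal M$ is teleportation-simulable
with resource $\omega$, and $\frac12\Vert\mathcal N-\mathcal M\Vert_\diamond=\varepsilon$.

Let the sender feed halves of maximally entangled states into $\mathcal N$. The
receiver announces which branch occurred and, in the first branch, the Bell outcome.
After a unitary correction by the sender, the first branch yields a copy of $\omega$.
The second yields $\log m$ ebits. Asymptotically they obtain $1-\varepsilon$ copies of
$\omega$ and $k$ ebits per channel use. Hence
\begin{equation}
\Pk(\mathcal N)\ge(1-\varepsilon)K_D(\omega\otimes\Phi^{\otimes k})
\ge\tfrac1{40}\log|S|.
\end{equation}

For (b), give $S$ to the sender, so that $d=|S|$. For (a), give $L$ to the sender. Then
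$m'\le m$ and $|A||B|\le2m^4$, so that
\begin{equation}
K_D(\omega)+\varepsilon\log(|A||B|)+1\le\eta\log|S|+5k+1\le7\eta\log|S|.
\end{equation}
It remains to choose $\eta<1/(280C)$.
\end{proof}

Part (a) rules out \eqref{eq:KW} with $K_D$ in place of $E_R$. In part (b), the
simulating channel has $\Pk(\mathcal M)\le K_D(\omega)$. Consequently there is no general
bound of the form
\begin{equation}
|\Pk(\mathcal N)-\Pk(\mathcal M)|\le f(\varepsilon)\log d+C
\end{equation}
with a constant $C$ and with $f(\varepsilon)\to0$ as $\varepsilon\to0$. By (F2), there is
also no such bound for $K_D$, with $\varepsilon$ the trace distance and $d$ the smaller
local dimension. In this respect distillable key differs from distillable entanglement
\cite{SS26}.

\section{Conclusion}

At the price of a factor of two, every keyless state can serve as a comparison state in
the bound of Kaur and Wilde. The resulting first term vanishes exactly when the resource
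state has no distillable key, and the method gives continuity of the
secret-key-agreement capacity at all of its zeros, with a modulus that is optimal up to a
constant factor. Locking prevents the distillable key of the resource from being the
first term.

Two questions remain. We do not know whether $1/\sqrt K$ in
Proposition~\ref{prop:test} can be lowered to $1/K$, which would remove the factor of
two. We also do not know whether a vanishing rate of ebits can unlock key from a fixed
state, which bears on the continuity of $\Pk$ at channels with $\Qk=0<\Pk$.

\appendix

\section{Supplementary lemmas}
\label{app}

The first lemma is close to Audenaert's estimates for the skew divergence \cite{Aud14}.

\begin{lemma}
\label{lem:mix}
Let $\rho,\rho',\Omega,\nu$ be states with $\rho\le\rho'+\varepsilon\Omega$ and
$\Omega\le d\nu$, where $0<\varepsilon\le1-1/d$. Then
\begin{equation}
D(\rho\Vert(1-\varepsilon)\rho'+\varepsilon\nu)
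\le\varepsilon\log d-(1-\varepsilon)\log(1-\varepsilon)\le\varepsilon\log(ed).
\end{equation}
\end{lemma}

\begin{proof}
For $u\in(0,1]$, set $Z_u=\rho'+u\varepsilon\Omega$, and work on the common support of
these operators. The derivative
\begin{equation}
O_u\equiv\frac{\mathrm d}{\mathrm du}\ln Z_u
=\int_0^\infty(Z_u+s)^{-1}\varepsilon\Omega\,(Z_u+s)^{-1}\,\mathrm ds
\end{equation}
is positive semi-definite, and $\Tr\{Z_uO_u\}=\varepsilon$. Since
$\rho\le Z_1\le Z_u/u$, we get $\Tr\{\rho O_u\}\le\varepsilon/u$. Operator monotonicity of
the logarithm gives $D(\rho\Vert Z_1)\le0$. Integrating from $u$ to $1$, we find that
$D(\rho\Vert Z_u)\le\varepsilon\log(1/u)$.

For $u=1/(d(1-\varepsilon))\le1$, we have
$(1-\varepsilon)\rho'+\varepsilon\nu\ge(1-\varepsilon)Z_u$. This gives the first inequality.
The second follows from $-(1-\varepsilon)\ln(1-\varepsilon)\le\varepsilon$.
\end{proof}

The second lemma combines the twisted swap of \cite{HPHH08} with a random linear code.

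\begin{lemma}
\label{lem:hide}
Let $\ell,t\ge1$ be integers, and let $r=5(\ell+t)$. There are $2^\ell$ bipartite states
$\theta_u$, with $r$ qubits on each side and mutually orthogonal supports, and an operator
$\Delta\ge0$, diagonal in the product basis, such that
\begin{equation}
\pm(\theta_u^\Gamma-4^{-r}I)\le\Delta\quad\text{for all }u,\qquad\Tr\Delta\le2^{-t}.
\end{equation}
\end{lemma}

\begin{proof}
The two-qubit operator $F=\sum_{i,j\in\{0,1\}}(-1)^{ij}|ij\rangle\langle ji|$ is Hermitian,
unitary, and traceless, and
$|F^\Gamma|=\sqrt2\,(|00\rangle\langle00|+|11\rangle\langle11|)$. For $v\in\mathbb F_2^r$,
let $F_v=\bigotimes_iF^{v_i}$. Then $4^{-r}|F_v^\Gamma|$ is diagonal with trace
$2^{-|v|/2}$, where $|v|$ is the Hamming weight.

For a uniformly random linear map $G:\mathbb F_2^\ell\to\mathbb F_2^r$,
\begin{equation}
\mathbb E\sum_{x\ne0}2^{-|Gx|/2}\le2^\ell\left(\frac{1+2^{-1/2}}2\right)^r
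\le2^{\ell-r/5}=2^{-t}.
\end{equation}
Fix $G$ for which the sum is at most $2^{-t}$. This $G$ is injective, because the sum is
less than one. For $u\in\mathbb F_2^\ell$, set
\begin{equation}
\theta_u=4^{-r}\sum_x(-1)^{u\cdot x}F_{Gx},\qquad
\Delta=4^{-r}\sum_{x\ne0}|F_{Gx}^\Gamma|.
\end{equation}
The map $x\mapsto F_{Gx}$ is a unitary representation of $\mathbb F_2^\ell$, so the
$\theta_u$ are positive multiples of mutually orthogonal projectors. They have unit
trace because $\Tr F_{Gx}=0$ for $x\ne0$. The operator inequalities hold term by term.
\end{proof}

\end{document}
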